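# Approximating the Job Interval Selection Problem Below 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time algorithm for the unweighted job interval selection problem (JISP) with approximation ratio $3/2-\delta$, where $\delta>0$ is an absolute, though extremely small, constant. The best previously published ratio is $e/(e-1)+\epsilon\approx1.582$, achieved in expectation by Chuzhoy, Ostrovsky, and Rabani. When all intervals have the same length, our ratio improves to $4/3-\delta$. We also show that $3/2$ is a barrier for local search: a schedule can be a factor of almost $3/2$ from optimal even though enlarging it requires exchanging a linear number of intervals. Our algorithm passes this barrier by computing many different local optima and merging them through a bipartite matching.

*Key words:* scheduling; throughput; approximation algorithms; local search

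## 1. Introduction

**Problem statement and motivation.** An instance of JISP consists of jobs, each owning a set of intervals of the time line. Two intervals *conflict* if they overlap or belong to the same job. A *schedule* is a set of intervals no two of which conflict, and we seek a schedule of maximum cardinality. The intervals are either listed explicitly or accessed through a polynomial time routine that, given a job and a time $t$, returns the job's earliest-finishing interval among those starting no earlier than $t$.

By laying the time lines of several machines end to end, JISP captures non-preemptive throughput maximization with release dates and deadlines on unrelated machines. It also allows many availability windows per job, and processing times that depend on the starting time. Applications are surveyed in [8], and a recent connection to string problems appears in [10].

**Our results.** Our main result, Theorem 2.1, is a deterministic polynomial time $(3/2-\delta)$-approximation algorithm for arbitrary unweighted instances of JISP. In particular, it applies to unweighted throughput maximization on unrelated machines. If no interval overlaps three pairwise disjoint intervals, as happens when all lengths are equal, the ratio becomes $4/3-\delta$ (Theorem 2.2). Theorem 3.1 shows that, on general instances, local optimality cannot guarantee a ratio below $3/2$, even for exchanges of any sublinear size.

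The constant $\delta$ is explicit but numerically negligible, and the exponent of the running time is enormous. The role of $\delta$ is to show that the limit of local search is not the approximability threshold of the problem. We make no claim about weighted jobs.

**Previous work.** Spieksma [15] proved that the greedy algorithm is a 2-approximation for JISP, and that the problem is MAX SNP-hard already with two intervals per job. For explicitly listed intervals, the factor 2 extends to weighted jobs [3, 5]; see also [4]. Chuzhoy, Ostrovsky, and Rabani [8] obtained the ratio $e/(e-1)+\epsilon$ by partitioning time into blocks and randomly rounding a configuration LP. To our knowledge, no better ratio for general instances has been published. With at most $k$ intervals per job their ratio is $k^k/(k^k-(k-1)^k)+\epsilon$, which remains better than our general bound for $k\le5$.

More is known when each job has one window and one processing time and the machines are identical. Im, Li, and Moseley [13] were the first to improve on $e/(e-1)$ in this case. Armbruster, Grandoni, Tinguely, and Wiese [2] reached $4/3+\epsilon$, Tong and Xu [17] reached $17/13+\epsilon$, and Cherniavskii et al. [7] reached $12/11+\epsilon$. These algorithms use the freedom to move a job anywhere inside its window, which JISP does not provide.

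Local search with exchanges of logarithmic size was developed for independent sets by Berman and Fürer [6] and for set packing by Halldórsson [12]. Sviridenko and Ward [16] and Cygan [9] made it run in polynomial time for set packing by means of color coding [1]. Lower bounds for such algorithms appear in [11, 16].

**Our methods.** After applying the block partition of [8], we adapt Cygan's local search to intervals. The color coding, the tree-growing argument of Lemma 2.3, and the peeling of intervals with a single conflict all follow [9]. We prove that a local optimum has nearly two thirds of the optimal size, and that it has more if it places many jobs close to where an optimal schedule places them. This is similar in spirit to the guarantees of certified algorithms [14].

We then forbid the placements close to those just used, and search again. (A second search outside a local optimum is also used in [6].) Unless some iteration beats two thirds, few optimal intervals are ever forbidden. We therefore end up with many schedules of about two thirds of the optimal size, which never place a job twice in the same spot.

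From these schedules we build slightly widened time slots, each able to host many different jobs. We give a small part of the time line to a sample from an LP of nearly optimal value, and fill the remaining slots by a matching. Since each slot has many candidates, it hardly matters that the sample has used up some jobs. Rounding through slots and a matching was used for jobs with windows in [2], and subsequently in [7, 17]. There the windows make the slots flexible, whereas here the repeated local search does.

## 2. A $(3/2-\delta)$-Approximation Algorithm for JISP

Fix the constants
$$m=10^4,\qquad T=2m^8,\qquad \delta=9^{-T}/m .$$
The algorithm consists of a preprocessing step and two phases. The first phase computes up to $T$ local optima, and the second merges them. We write $x^+=\max\{x,0\}$. The *hull* of a set of intervals is the smallest interval containing all of them.

The preprocessing step is the first phase of the algorithm of [8], which has the following guarantee.

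LEMMA 2.1 ([8, Lemmas 2.6 and 2.7]). *For every $\epsilon>0$ there are a constant $K$ and a deterministic polynomial time algorithm that computes a partition of the time line into blocks, a schedule $S^I$ occupying some of the blocks, and a set $S_{pass}$ of jobs not used by $S^I$, with the following property. The residual instance, formed by the intervals of jobs in $S_{pass}$ that lie inside an unoccupied block, has an optimal schedule* OPT *with at most $K$ intervals per block, and $|S^I|+|\mathrm{OPT}|$ is at least $1-\epsilon$ times the original optimum.*

We apply the lemma with $\epsilon=\delta/2$, work on the residual instance from now on, and put $\mathrm{opt}=|\mathrm{OPT}|$.

We may assume that this instance is an explicit list of $N$ intervals. Indeed, for each block and each sequence of at most $K$ jobs, place the jobs in order so that each finishes as early as possible, and retain only the intervals that arise in this way. This preserves an optimal schedule with at most $K$ intervals per block. By perturbing endpoints without changing any overlap, we make all endpoints distinct. Finally, we assume $\mathrm{opt}\ge m$, since otherwise exhaustive search finds an optimal schedule.

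We begin with the local search. Given a schedule $A$ and a set $X$ of intervals, let $\Gamma(X)$ be the set of intervals of $A$ that conflict with a member of $X$. (An interval conflicts with itself.) A schedule $X$ with $|X|>|\Gamma(X)|$ is an *improvement*, since $(A\setminus\Gamma(X))\cup X$ is a schedule larger than $A$.

An improvement is *$c$-thin* if it can be split into layers $X_1,\dots,X_r$, with $r\le c\log_2N$ and $|X_i|\le c$, such that the following holds. Any two intervals whose layers are neither equal nor consecutive lie in different blocks, and no interval of $A$ conflicts with both.

LEMMA 2.2 *For every constant $c$ there is a deterministic polynomial time algorithm that, given $A$ and a set $\mathcal I$ of intervals, finds an improvement contained in $\mathcal I$ whenever $\mathcal I$ contains a $c$-thin one.*

PROOF. A $c$-thin improvement involves at most $\ell=\lceil2c^2\log_2N\rceil$ blocks and jobs. By [1], we can construct in time $2^{O(\ell)}\mathrm{poly}(N)$ a family of colorings of the blocks and jobs with $\ell$ colors, such that every set of at most $\ell$ of them is colored injectively by some member of the family. We say that an interval *uses* the colors of its block and its job.

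For each coloring, consider the sequences $X_1,\dots,X_r\subseteq\mathcal I$ of at most $c\log_2N$ schedules, each of size at most $c$, in which consecutive terms do not conflict with each other and non-consecutive terms use disjoint sets of colors. Among these we maximize
$$\sum_i\bigl(|X_i|-|\Gamma(X_i)\setminus\Gamma(X_{i-1})|\bigr),\qquad X_0=\emptyset .$$
A dynamic program does this in polynomial time. Its state consists of $i$, the set $X_i$, and the colors used by $X_1,\dots,X_{i-1}$.

The union $X$ of any such sequence is a schedule, and the sum is at most $|X|-|\Gamma(X)|$. Hence a positive sum yields an improvement. Conversely, the layers of an injectively colored $c$-thin improvement form such a sequence, and for them the sum equals $|X|-|\Gamma(X)|>0$. □

The next lemma, a variant of [9, Lemma 3.8], is our source of thin improvements.

LEMMA 2.3 *For every $\gamma$ there is an integer $\beta=\beta(\gamma,\delta)\ge1$ with the following property. Suppose a multigraph has $n\ge1$ vertices and at least $(1+\delta)n$ edges, and a symmetric relation relates each edge to at most $\gamma$ others. Then there is a set $F$ of edges that is incident with fewer than $|F|$ vertices and can be split into $F_1,\dots,F_r$, where $r\le1+\log_{1+\delta/2}n$, $|F_i|\le4\beta+2$, and related edges of $F$ lie in equal or consecutive parts.*

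PROOF. Choose $\beta$ with $\gamma(1+\delta/2)^{-\beta}\le\delta/2$. Restrict the graph to a minimal nonempty vertex set $V$ that spans at least $(1+\delta)|V|$ edges. By minimality, every $S\subseteq V$ is incident with at least $(1+\delta)|S|$ edges.

We grow a tree in steps, starting from a set $S_0$ that consists of a single root. In step $i\ge0$, call an edge *available* if it is incident with $S_i$, has not been chosen, and is not related to a chosen edge of level at most $i-\beta$. Choose the available edges one at a time and give them level $i+1$. An edge that reaches a new vertex joins the tree, and any other edge is *extra*. Stop as soon as two extra edges have been chosen in total. If step $i$ ends without stopping, let $S_{i+1}$ be the vertex set of the tree.

We claim that in this case $|S_{i+1}|\ge(1+\delta/2)|S_i|$. If $i>\beta$, then at most $|S_{i-\beta}|$ edges have level at most $i-\beta$. By induction, they exclude at most $\gamma|S_{i-\beta}|\le\delta|S_i|/2$ edges. If $i\le\beta$, no edge is excluded in this way. Suppose $x\in\{0,1\}$ extra edges were chosen before step $i$. Then $|S_i|-1+x$ edges were chosen altogether, so at least $\delta|S_i|/2+1-x$ edges are available. At most $1-x$ of them turn out to be extra, which proves the claim.

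The process therefore stops within $1+\log_{1+\delta/2}n$ levels. Let $F$ consist of the two extra edges and the tree paths from their ends to the root. Then $F$ has one more edge than it has vertices. Each of the four paths has at most one edge per level, and the levels of related edges differ by at most $\beta$. Grouping the levels $\beta$ at a time gives the required parts. □

We need an analysis of local optima that also says when the ratio $3/2$ is not attained. This is measured by the following two quantities.

DEFINITION 2.1 *Let $A$ be a schedule. An interval $I$ is* near *$a\in A$ if it belongs to the same job as $a$, and either $I$ overlaps $a$, or $\Gamma(\{I\})\subseteq\{a,a'\}$ for an interval $a'$ that immediately precedes or follows $a$ in $A$. For a schedule $O$, let $v(A,O)$ be the number of intervals of $O$ that are near an interval of $A$.*

*Two consecutive intervals of $A$ form a* hidden pair *if their hull contains no endpoint of an interval of* OPT. *Let $w(A)$ be the maximum number of disjoint hidden pairs.*

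LEMMA 2.4 *There is a constant $c=c(\delta,K)$ such that, if $A$ is a schedule and $O\subseteq\mathrm{OPT}$ contains no $c$-thin improvement of $A$, then*
$$3|A|\ \ge\ 2|O|+\max\{v(A,O)/4,\ w(A)/2\}-4\delta\,\mathrm{opt}.$$

PROOF. If an interval belongs to both $A$ and $O$, shrink its copy in $O$ slightly. This makes all endpoints distinct and changes no conflict. Write $w=w(A)$ and $v(A,O)=v_1+v_2$, where $v_1$ counts the intervals of $O$ that overlap the interval of their own job in $A$.

*Step 1: forming groups.* Each of the other $v_2$ intervals specifies a pair $\{a,a'\}$ as in Definition 2.1. Each such pair intersects the pairs specified by at most four of these intervals, its own included. We can therefore select $P\ge v_2/4$ of the intervals so that their pairs are disjoint. Call each selected interval the *mate* of its pair.

Partition $A$ into *groups*: these $P$ pairs, and singletons. The hulls of the groups are disjoint. An interval *touches* a group if it conflicts with one of its members. A mate touches only its own group. Moreover, for each group, at most one interval of $O$ that is not a mate shares a job with a member of the group.

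There are at most $|A|+|O|$ overlaps between $A$ and $O$, because in each overlap one interval contains the right endpoint of the other. There are at most $|A|$ further conflicts. Hence at most $\delta\,\mathrm{opt}/2$ intervals of $O$ conflict with more than $D=6/\delta$ intervals of $A$. Remove these intervals and the mates from $O$, and call the remainder $O_0$.

*Step 2: peeling.* Put $L_0=\emptyset$. Obtain $L_{i+1}$ from $L_i$ by adding every group $g\notin L_i$ for which some interval of $O_0$ touches $g$ and no other group outside $L_i$. Fix one such interval as the *helper* of $g$. Distinct groups have distinct helpers.

Choose $i<1/\delta$ with $|L_{i+1}\setminus L_i|\le\delta|A|$, and put $L=L_i$. Call the groups outside $L$ *hard*, and let $h$ be their number. Let $O'$ be $O_0$ without the helpers of the groups in $L$. Then
$$h=|A|-P-|L|,\qquad |O|\le|O'|+P+|L|+\delta\,\mathrm{opt}/2. \tag{1}$$

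The *bundle* of $o\in O'$ is the smallest set that contains $o$ and is closed under the following rule: if a member touches a group, then the set contains the group's mate (if it is a pair) and its helper (if it is in $L$).

Form a graph on $O_0$ and the mates by joining two intervals if they lie in the same block or touch a common group. An interval of $A$ conflicts with at most $K+1$ intervals of $O$, so the degrees are at most $K+2D(K+1)$. A helper touches only its own group and groups peeled earlier. Thus the bundle of $o$ lies within distance $1/\delta$ of $o$, and has bounded size. Call two intervals of $O'$ *related* if their distance is at most $2/\delta+1$. Each is related to at most $\gamma=\gamma(\delta,K)$ others. Let $\beta$ be given by Lemma 2.3.

We claim that, for $c$ large enough, no set $F\subseteq O'$ both touches fewer than $|F|$ hard groups and splits into at most $1+\log_{1+\delta/2}N$ parts of size at most $4\beta+2$, with related intervals in equal or consecutive parts.

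Suppose that $F$ does, and let $X\subseteq O$ be the union of its bundles. Then $X$ touches the same hard groups as $F$. In addition to $F$, it contains a helper for every group of $L$ that it touches, and a mate for every pair that it touches. Since $|\Gamma(X)|$ is at most the number of touched groups plus the number of touched pairs, $X$ is an improvement. Assign each member of $X$ to the first part of $F$ in whose bundles it appears. Bundles of unrelated intervals share no block and touch no common group. Hence $X$ is $c$-thin for a suitable $c=c(\delta,K)$, contrary to the assumption.

Let $d(o)$ be the number of hard groups touched by $o\in O'$. The claim has three consequences.

- No interval has $d(o)=0$.
- No two intervals with $d(o)=1$ touch the same hard group. That group belongs to $L_{i+1}\setminus L_i$, so there are at most $\delta|A|$ such intervals.
- At most $(1+\delta)h$ intervals have $d(o)=2$. Otherwise, regard them as edges on the hard groups and apply Lemma 2.3.

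Therefore
$$\sum_{o\in O'}\min\{d(o),3\}\ \ge\ 3|O'|-h-3\delta|A|. \tag{2}$$

*Step 3: charging.* Give each hard group two units of credit. For each endpoint of its hull, the group pays $1/2$ to the interval of $O'$ containing that endpoint, if there is one. It pays its remaining unit to the interval of $O'$ that shares a job with one of its members, provided this interval exists and is disjoint from the hull.

An interval that meets $t$ disjoint hulls contains at least $2t-2$ of their endpoints. Hence every $o\in O'$ receives at least $d(o)-1$. We now identify two sources of surplus.

First, the $v_1$ intervals that overlap their own job's interval in $A$ are not mates, and they correspond to distinct groups. Each such group, if hard, does not spend its remaining unit. This saves at least $(v_1-|L|)^+$.

Second, among $w$ disjoint hidden pairs, at least $(w-2P-|L|)^+$ consist of two hard singletons. The hull of such a pair is either disjoint from all intervals of $O'$ or contained in one of them. In the former case two units are unspent. For the latter case, suppose that $o\in O'$ contains $s\ge1$ of these pairs, so that it receives at least $2s$. We claim that it receives at least $\min\{d(o),3\}-1+s/2$. This is immediate if $s\ge2$ or $d(o)\le2$. If $s=1$ and $d(o)\ge3$, then $o$ touches a third hard group. The hull of that group cannot contain $o$, so the group pays $o$ at least $1/2$, as required.

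Comparing the payments with the total credit, and using (2), we get
$$2|O'|-h-3\delta|A|\ \le\ 2h-(v_1-|L|)^+-\tfrac12(w-2P-|L|)^+ .$$
By (1), it follows that
$$3|A|-2|O|+4\delta\,\mathrm{opt}\ \ge\ P+|L|+(v_1-|L|)^++\tfrac12(w-2P-|L|)^+ .$$
The right-hand side is at least $P+v_1\ge v(A,O)/4$, and it is also at least $w/2$. □

We can now describe the first phase. Let $\mathcal I_1$ be the set of all intervals, and let $c$ be the constant of Lemma 2.4. We perform iterations $t=1,\dots,T$.

**The $t$th iteration:** Starting from the empty schedule, apply the algorithm of Lemma 2.2 with $\mathcal I=\mathcal I_t$ until it finds no improvement. Call the result $A_t$. Obtain $\mathcal I_{t+1}$ by deleting from $\mathcal I_t$ every interval that is near an interval of $A_t$.

Put $\alpha=2/3$. We say that the first phase *succeeds* if $|A_t|\ge(\alpha+\delta)\mathrm{opt}$ for some $t$. The algorithm does not need to recognize success, as it will return the largest schedule found in either phase.

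LEMMA 2.5 *If the first phase does not succeed, then $|A_t|\ge(\alpha-1/m)\mathrm{opt}$ and $w(A_t)\le2\,\mathrm{opt}/m$ for every $t\le T$.*

PROOF. Let $O_t=\mathrm{OPT}\cap\mathcal I_t$ and $E_t=2(\mathrm{opt}-|O_t|)+7\delta\,\mathrm{opt}$. Since $3|A_t|<(2+3\delta)\mathrm{opt}$, Lemma 2.4 gives
$$v(A_t,O_t)\le4E_t,\qquad w(A_t)\le2E_t,\qquad 3|A_t|\ge2\,\mathrm{opt}-E_t .$$
Now $E_1=7\delta\,\mathrm{opt}$ and $E_{t+1}=E_t+2v(A_t,O_t)\le9E_t$. Hence $E_t\le9^T\delta\,\mathrm{opt}=\mathrm{opt}/m$ for all $t\le T$. □

We turn to the second phase. In its analysis we assume that the first phase did not succeed.

Let $U=A_1\cup\dots\cup A_T$. By the deletion rule, the sets $A_t$ are disjoint, and intervals of $U$ that belong to the same job do not overlap. Each point lies in at most $T$ intervals of $U$, and each job owns at most $T$ of them.

**Constructing slots:** Cut the line into half-open *cells*, at points that are not endpoints of intervals, so that each cell contains $T/m$ left endpoints of intervals of $U$. The last cell may contain fewer. Group the cells into *zones* of $m^2$ consecutive cells, the last zone possibly having fewer. The number of zones satisfies
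$$Z\le\mathrm{opt}/m+1\le2\,\mathrm{opt}/m .$$
The *slot* of an interval is the union of the cells it meets. We discard from $U$ the following intervals:

(i) every interval that meets more than one zone;

(ii) every interval $a\in A_t$ that lies inside a cell in which an interval of the same job from some $A_{t'}$, $t'>t$, also lies;

(iii) after (i) and (ii), every interval whose slot is the slot of fewer than $T/m^4$ remaining intervals.

Call the remainder $U'$. From now on, a slot means the slot of an interval of $U'$. For a slot $\sigma$, let $U_\sigma$ be the set of intervals of $U'$ with slot $\sigma$, and let $f(\sigma,j)$ be the fraction of $U_\sigma$ that belongs to job $j$. Put
$$\pi_\sigma=\frac{|U_\sigma|}{T+T/m},\qquad Y=\sum_\sigma\pi_\sigma .$$

LEMMA 2.6 *We have $(\alpha-14/m)\mathrm{opt}\le Y\le\mathrm{opt}$. For every job $j$, $\sum_\sigma\pi_\sigma f(\sigma,j)\le1$, and the sum of $f(\sigma,j)$ over the slots of any one zone is at most $1/m^2$.*

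PROOF. Rule (i) discards at most $TZ$ intervals. So does rule (iii), since a zone has at most $m^4$ possible slots. For rule (ii), the cells that contain an endpoint of OPT hold at most $2\,\mathrm{opt}\cdot T/m$ intervals of $U$. It remains to consider the other cells.

Suppose that $a\in A_t$ is discarded by rule (ii) because of a later interval $I$. We claim that another interval of $A_t$ lies inside the same cell. Assume not, and assume by symmetry that $I$ is to the right of $a$. Any interval of $A_t$ overlapping $I$ then starts in the cell and ends beyond it, so it is the successor of $a$ in $A_t$. Since $|A_t|\ge2$, it follows that $I$ is near $a$. But then $I$ was deleted in iteration $t$, a contradiction.

If a cell contains no endpoint of OPT and $s\ge2$ intervals of $A_t$ lie inside it, they provide $\lfloor s/2\rfloor\ge s/3$ disjoint hidden pairs. In all such cells together, rule (ii) therefore discards at most $3w(A_t)\le6\,\mathrm{opt}/m$ intervals of $A_t$.

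Altogether, at most $12T\,\mathrm{opt}/m$ intervals are discarded. By Lemma 2.5, $(\alpha-13/m)T\,\mathrm{opt}\le|U'|\le T\,\mathrm{opt}$, which gives the bounds on $Y$. The second assertion holds because $j$ owns at most $T$ intervals of $U'$.

For the third, fix a zone. At most $m^2$ intervals of $j$ in this zone cross a cell boundary, as these intervals are disjoint. By rule (ii), at most one lies inside each cell. Each of these at most $2m^2$ intervals contributes at most $m^4/T$ to the sum, and $2m^6/T=1/m^2$. □

Each cell is met by at most $T+T/m$ intervals of $U'$: at most $T$ that contain its left boundary, and at most $T/m$ that start in it. Since interval graphs are perfect, we can color $U'$ in polynomial time with $T+T/m$ colors so that intervals of the same color have disjoint slots.

**The linear program:** A *run* is a schedule of exactly 24 intervals of $\mathcal I_1$, all lying inside one zone. We write $j\in M$ if the run $M$ uses job $j$. We solve the following linear program, with one variable for each run:
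$$\text{maximize}\quad 24\sum_Mz_M\quad\text{subject to}$$
$$\sum_{M:\ x\in\mathrm{hull}(M)}z_M\le1\quad\text{for every point }x,\qquad\sum_{M:\ j\in M}z_M\le1\quad\text{for every job }j,\qquad z\ge0 .$$
It suffices to impose the first constraint at left endpoints of intervals, so the program has polynomial size. Its value is at least $\mathrm{opt}-24Z$. To see this, remove from OPT the intervals that cross zone boundaries, and split the rest into runs of consecutive intervals, leaving over at most 23 per zone.

Let $Q$ be a prime of polynomial size that exceeds both $Z$ and 288 times the number of runs. For an optimal solution $z$, let $p_M$ be $z_M/12$ rounded down to a multiple of $1/Q$. Then
$$\lambda:=\sum_Mp_M\ \ge\ \frac{\mathrm{opt}-24Z-1}{288}\ \ge\ \Bigl(1-\frac{49}m\Bigr)\frac{\mathrm{opt}}{288}. \tag{3}$$
We round as follows.

(a) Sample each run $M$ with probability $p_M$. Keep an interval of a sampled run $M$ unless another sampled run uses its job or has a hull containing the left endpoint of $\mathrm{hull}(M)$.

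(b) In each zone choose a uniformly random color, and *open* the slots of the zone's intervals of that color. A slot is *live* if it is open and meets the hull of no sampled run.

(c) Compute a maximum matching between the live slots and the jobs used by no sampled run, where $\sigma$ is adjacent to $j$ if $f(\sigma,j)>0$. For each matched pair, schedule an interval of $j$ from $U_\sigma$.

If two hulls overlap, one contains the left endpoint of the other. Hence the intervals kept in (a) form a schedule. The live slots are disjoint from one another and from these intervals, so (c) extends this schedule. Note that $\sigma$ is open with probability $\pi_\sigma$.

We require only three independence properties. The runs are sampled pairwise independently; the colors are independent of the sampled runs; and for any two zones, the outcome in one (its color and its sampled runs) is independent of the outcome in the other.

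LEMMA 2.7 *The expected number of intervals kept in (a) is at least $20\lambda$.*

PROOF. Condition on $M$ being sampled, and fix one of its intervals. By pairwise independence and the LP constraints, each of the two reasons for dropping the interval has probability at most $1/12$. The expectation is thus at least $24\lambda\cdot\frac56$. □

LEMMA 2.8 *The expected size of the matching in (c) is at least $\left(\frac{11}{12}-\frac5m\right)Y-\lambda$.*

PROOF. Let $q_\sigma$ be the probability that $\sigma$ meets no sampled hull, and let $s_\sigma$ be the sum of $p_M$ over the runs whose hull starts in $\sigma$. Any other hull that meets $\sigma$ contains its left boundary. Hence $q_\sigma\ge\frac{11}{12}-s_\sigma$. Since open slots are disjoint, $\sum_\sigma\pi_\sigma s_\sigma\le\lambda$. Define
$$\hat q_\sigma=\max\{q_\sigma,\tfrac{11}{12}\},\qquad W_\sigma=\sum_{M\text{ sampled}}\ \sum_{j\in M}f(\sigma,j),\qquad\Lambda_j=\sum_{\sigma\text{ live}}\frac{f(\sigma,j)}{\hat q_\sigma}.$$

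We construct a fractional matching in the graph of step (c). Give the edge $(\sigma,j)$ weight $f(\sigma,j)/\hat q_\sigma$. The total weight at a live slot is then at least $(1-W_\sigma)/\hat q_\sigma$, and the total weight at job $j$ is at most $\Lambda_j$. Scale down the weights at each slot whose total exceeds 1, and then do the same at each job. The bipartite matching polytope is integral and $1/\hat q_\sigma\le2$, so the maximum matching has size at least
$$\sum_{\sigma\text{ live}}\frac{11/12}{\hat q_\sigma}\ -\ 2\sum_{\sigma\text{ open}}\bigl(W_\sigma-\tfrac1{12}\bigr)^+\ -\ \sum_j(\Lambda_j-1)^+ . \tag{4}$$

A slot is live with probability $\pi_\sigma q_\sigma$. The first term of (4) therefore has expectation
$$\sum_\sigma\pi_\sigma\min\{q_\sigma,\tfrac{11}{12}\}\ \ge\ \tfrac{11}{12}Y-\lambda .$$

For the second term, the job constraints give $E[W_\sigma]\le1/12$. By Lemma 2.6, $W_\sigma$ is a sum of pairwise independent variables with values in $[0,24/m^2]$. Its variance is thus at most $2/m^2$, and so $E[(W_\sigma-\frac1{12})^+]\le\sqrt2/m$. As $W_\sigma$ is independent of the colors, the second term costs at most $2\sqrt2\,Y/m$ in expectation.

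For the third term, put $\mu_j=E[\Lambda_j]$. By Lemma 2.6, $\mu_j\le\sum_\sigma\pi_\sigma f(\sigma,j)\le1$, and hence also $\sum_j\mu_j\le Y$. Whether a slot is live depends only on the outcome in its zone. So $\Lambda_j$ is a sum of pairwise independent contributions, one from each zone, with values in $[0,2/m^2]$. Its variance is at most $2\mu_j/m^2$. If $\mu_j\ge1/2$, then
$$E[(\Lambda_j-1)^+]\le\sqrt{2\mu_j}/m\le2\mu_j/m .$$
If $\mu_j<1/2$, then $(\Lambda_j-1)^+\le(\Lambda_j-\mu_j-\frac12)^+\le(\Lambda_j-\mu_j)^2/2$, whose expectation is at most $\mu_j/m^2$. The third term therefore costs at most $2Y/m$. Since $2\sqrt2+2<5$, the lemma follows. □

COROLLARY 2.1 *The second phase can be implemented in deterministic polynomial time so that, if the first phase does not succeed, it returns a schedule of size at least $(\alpha+1/1000)\mathrm{opt}$.*

PROOF. By (3) and Lemmas 2.6–2.8, the expected size is at least
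$$19\lambda+\Bigl(\frac{11}{12}-\frac5m\Bigr)Y\ \ge\ \Bigl(\frac{19}{288}+\frac{11}{12}\alpha-\frac{22}m\Bigr)\mathrm{opt}.$$
For every $\alpha\le3/4$, the coefficient is at least $\alpha+\frac1{288}-\frac{22}{10^4}>\alpha+\frac1{1000}$.

It remains to realize the three independence properties on a sample space of polynomial size, all of whose points we can try. Label the runs with distinct residues $x_M$ modulo $Q$, and the zones with $y=0,\dots,Z-1$. Draw uniform independent residues $a,b,a',b'$ modulo $Q$. Sample a run $M$ of zone $y$ if
$$\bigl((a+by)+(a'+b'y)x_M\bigr)\bmod Q\ <\ Qp_M .$$
The pairs $(a+by,\,a'+b'y)$ of two distinct zones are uniform and independent. Within one zone, the values computed for two distinct runs are uniform and independent as well.

Separately, draw uniform independent residues $r_0,\dots,r_{\lceil\log_2Z\rceil}$ modulo $T+T/m$. Give zone $y$ the color $r_0+\sum_{i\ge1}r_iy_i$, where $y_1,y_2,\dots$ are the binary digits of $y$. Any two zones differ in some digit, so their colors are uniform and independent. As $T$ is constant, the whole space has polynomial size. □

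Combining the two phases gives our main theorem.

THEOREM 2.1 *There is a deterministic polynomial time $(3/2-\delta)$-approximation algorithm for unweighted JISP, where $\delta>0$ is an absolute constant.*

PROOF. Return $S^I$ together with the largest schedule found in the two phases. All of $m,T,\delta,K,c$ are absolute constants, and each local search makes at most $N$ improvements. The running time is therefore polynomial.

Either the first phase succeeds or Corollary 2.1 applies. In both cases the output has size at least $|S^I|+(2/3+\delta)\mathrm{opt}$. By Lemma 2.1, this is at least $(2/3+\delta)(1-\delta/2)$ times the original optimum. Finally,
$$(3/2-\delta)(2/3+\delta)(1-\delta/2)=(1+5\delta/6-\delta^2)(1-\delta/2)\ge1 .\qquad\square$$

**Intervals of equal length.** Suppose now that no interval overlaps three pairwise disjoint intervals. This holds when all intervals have the same length, whatever their starting times. It depends only on which intervals overlap, so it survives the preprocessing. We set $\alpha=3/4$ and make the following changes.

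**The local search:** Call $I$ near $a$ only if $I$ belongs to the same job and overlaps $a$. Redefine $w(A)$ as the number of intervals of $A$ that contain no endpoint of OPT, and put $u=\max\{v(A,O),w(A)\}$. Steps 1 and 2 in the proof of Lemma 2.4 apply with $P=0$, and give (1) and (2).

Step 3 is replaced by a direct count. An interval $a\in A$ conflicts with at most three intervals of $O$: two by overlap and one through its job. It conflicts with at most two if an interval of $O$ is near it, or if it contains no endpoint of OPT. Hence $\sum_{o\in O'}d(o)\le3h-(u-|L|)^+$. Together with (1) and (2), this yields
$$4|A|\ \ge\ 3|O|+u-5\delta\,\mathrm{opt}. \tag{5}$$

**The iterations:** In the proof of Lemma 2.5, put $E_t=3(\mathrm{opt}-|O_t|)+9\delta\,\mathrm{opt}$. If the first phase does not succeed, then (5) gives
$$v(A_t,O_t)\le E_t,\qquad w(A_t)\le E_t,\qquad4|A_t|\ge3\,\mathrm{opt}-E_t .$$
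Thus $E_{t+1}\le4E_t$, and so $E_t\le\mathrm{opt}/m$. Lemma 2.5 therefore holds with the new $\alpha$ and $w$.

**The second phase:** The algorithm is unchanged. In its analysis, the definitions of nearness and of $w$ enter in two places. The first is that intervals of one job in $U$ do not overlap, which is still true. The second is the bound on rule (ii) in cells containing no endpoint of OPT. At most $w(A_t)$ intervals of $A_t$ now lie inside such cells, so this bound also holds. Consequently, Lemmas 2.6–2.8 and Corollary 2.1 hold with $\alpha=3/4$.

Since $(4/3-\delta)(3/4+\delta)(1-\delta/2)\ge1$, the proof of Theorem 2.1 gives the following.

THEOREM 2.2 *There is a deterministic polynomial time $(4/3-\delta)$-approximation algorithm for unweighted instances of JISP in which no interval overlaps three pairwise disjoint intervals. These include all instances whose intervals have equal length.*

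## 3. A Barrier for Local Search

In this section we show that a single local optimum cannot give Theorem 2.1, even if far larger exchanges are allowed. The construction is in the spirit of the set packing examples of [11, 16].

Fix a rooted binary tree with $b$ internal nodes and $b+1$ leaves, and take $q$ copies of it. Each node is a job with a *home* interval, and the homes are pairwise disjoint. Order all the internal nodes uniformly at random, and independently order all the leaves uniformly at random. Place the homes along the line in these orders, with one leaf between every two consecutive internal nodes and the remaining leaves at the far right. The homes form a schedule $A$ of size $q(2b+1)$.

We add two kinds of intervals. Each node other than a root gets a *second interval* in the middle third of its parent's home, disjoint from that of its sibling. For each leaf placed between two internal nodes, we create a new job with a single interval, called a *bridge*. It covers the leaf's home and reaches slightly into the two adjacent homes. The second intervals and the bridges together form a schedule of size $3qb-1$. The instance has $N\le6qb$ intervals.

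LEMMA 3.1 *With positive probability, for every $1\le s\le q/(60b)$, any $s$ bridges overlap homes from more than $s$ trees.*

PROOF. Suppose that $s$ bridges form $\rho$ maximal stretches of consecutive bridges. They overlap $s$ homes of leaves and $s+\rho$ homes of internal nodes. The probability that all these homes belong to $s$ specified trees is at most $(s/q)^{2s+\rho}$. There are at most $\binom{qb}{\rho}\binom{s-1}{\rho-1}$ such sets of bridges.

We have $\binom{qb}{\rho}(s/q)^\rho\le(bs)^\rho/\rho!\le(eb)^s$ and $\binom qs(s/q)^{2s}\le(es/q)^s$. Summing over $\rho$, the probability of a violation of size $s$ is at most $(2e^2bs/q)^s\le4^{-s}$. These bounds sum to less than 1. □

THEOREM 3.1 *For every $\eta>0$ there is $\kappa>0$ such that the following holds for arbitrarily large $N$. Some instance of JISP with $N$ intervals has a schedule $A$ such that the optimum is at least $(3/2-\eta)|A|$, yet every schedule larger than $A$ contains more than $\kappa N$ intervals outside $A$.*

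PROOF. Take an instance satisfying Lemma 3.1. Choose $b$ so that $(3qb-1)/(q(2b+1))\ge3/2-\eta$ for all large $q$. If $A'$ is a schedule larger than $A$, then $X=A'\setminus A$ is an improvement.

Suppose that $X$ consists of $r$ second intervals and $s$ bridges, and that $\Gamma(X)$ meets $u$ trees. A second interval conflicts with the homes of a node and of its parent. The $r$ second intervals thus correspond to the edges of a forest on $\Gamma(X)$ with at least $u$ components, and so $|\Gamma(X)|\ge r+u$. Since $|X|>|\Gamma(X)|$, we get $s>u$. By Lemma 3.1, $s>q/(60b)\ge N/(360b^2)$. The theorem follows with $\kappa=1/(360b^2)$. □
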